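\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.3in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\D}{\mathbf{d}}
\newcommand{\K}{\mathbf{k}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Sampling Vertex-Labeled Hypergraphs in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vertex-labeled configuration model is the uniform distribution on hypergraphs with prescribed degrees and edge dimensions, with parallel edges allowed.
We give an algorithm that samples from this model, and counts its hypergraphs, to any requested accuracy and for every degree sequence.
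For bounded edge dimensions, its expected running time is polynomial whenever the degree sequence is drawn from a maximum-entropy ensemble.
The expected degrees in that ensemble are arbitrary and need not be known, so there is no restriction on hubs, density, or edge multiplicities.
The algorithm rests on two inequalities for a log-concave integral of a kind introduced by Barvinok.
For every degree sequence, the integral bounds the number of hypergraphs from above, up to a polynomial factor.
On average over every ensemble, it bounds that number from below, with no loss.
The results extend to multiway contingency tables.
Polynomial running time in the worst case remains open.
\end{abstract}

\maketitle

A null model is useful to the extent that one can draw samples from it.
Chodrow \cite{Chodrow} defined two null models for polyadic data, each of which fixes the degree of every node and the dimension of every edge.
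The \emph{stub-labeled} model is the image of a uniformly random bipartite graph.
The \emph{vertex-labeled} model gives all hypergraphs the same probability, and is the appropriate null for data such as coauthorship networks \cite{Chodrow,Fosdick}.
Chodrow proposed a Markov chain for each model and left its efficiency open.
He also pointed out that bipartite methods do not appear to reach the vertex-labeled model.

The obstacle is parallel edges.
Relative to the stub-labeled model, the vertex-labeled model weights a hypergraph by the product of the factorials of its edge multiplicities.
This weight makes edges attract one another, and it varies exponentially when the data have hubs or a dense core.
Such data are also the ones for which the choice of model matters most.

In this article we construct a sampler for the vertex-labeled model with bounded edge dimensions.
Its accuracy is guaranteed on every input, so it needs no burn-in period or convergence diagnostic.
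Its running time is guaranteed in the smoothed sense.
An adversary chooses any degree sequence, and the degrees are then perturbed by drawing them from the maximum-entropy ensemble with that sequence as its mean.
The expected running time is bounded by a single polynomial, whatever the adversary chose.
We do not prove a worst-case polynomial bound for hypergraphs, and we do not bound the mixing time of the chain in \cite{Chodrow}.

\subsection*{Outline}
Section~\ref{sec:review} surveys earlier work and identifies the ideas that we borrow.
Section~\ref{sec:models} states the main theorem and defines an integral that estimates the number of hypergraphs.
In Section~\ref{sec:bounds} we compare this integral with the true count in both directions.
In Section~\ref{sec:sampling} we turn the two comparisons into an algorithm, and apply it to contingency tables.
Section~\ref{sec:discussion} describes what remains open.

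\section{Graphs, Tables, and Hypergraphs}\label{sec:review}

Sampling from the stub-labeled model amounts to sampling a bipartite graph with given degrees, which can be done in polynomial time \cite{JSV}.
Fu, Qin, and Wang \cite{FQW} recently proved that the bipartite swap chain mixes rapidly for all degree sequences.
Landry, Luo, and Chodrow \cite{LLC} give empirical burn-in times for the same model.
If parallel edges are forbidden, on the other hand, it is NP-hard even to decide whether a $3$-uniform hypergraph with given degrees exists \cite{Deza}.
Samplers for that problem are known under restrictions on the degrees \cite{Dyer}.

The closest relative of the vertex-labeled model is the uniform distribution on two-way contingency tables, that is, on bipartite multigraphs.
Polynomial-time algorithms for arbitrary margins were found in 2026 \cite{OpenAI,ChenLiu}.
There each entry belongs to two constraints, a row and a column.
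A hyperedge of dimension $k$ belongs to $k$ constraints, and we know of no reduction to the two-way case.
We are not aware of a published polynomial-time guarantee for vertex-labeled hypergraphs, even on average, that allows unrestricted hubs and density.

\subsection*{Log-Concave Estimates}
Our approach descends from that of Barvinok \cite{Barvinok}.
He wrote the number of two-way tables as the expected permanent of a random matrix, and replaced the permanent by a log-concave function obtained from matrix scaling.
Barvinok, Luria, Samorodnitsky, and Yong \cite{BLSY} showed that the resulting integral is correct within a quasi-polynomial factor when the margins satisfy certain regularity conditions.
They conjectured that their algorithm in fact has polynomial complexity.
Barvinok and Samorodnitsky \cite{BS} obtained polynomial-factor scaling estimates for weighted perfect matchings in hypergraphs, when the weights have bounded ratios.

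Definition~\ref{def:estimate} below is the hypergraph version of Barvinok's integral.
To bound the count by it, we use an entropy chain rule in the manner of Radhakrishnan \cite{Rad} and of Cuckler and Kahn \cite{CK}.
To pass from estimates to samples, we use the walk on a self-reduction tree of Sinclair and Jerrum \cite{SJ}.
That walk has also been studied under average-case error assumptions in \cite{Rohatgi}.
The new ingredients are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Hard and Soft Degree Constraints}\label{sec:models}

A hypergraph on $V=\{1,\ldots,n\}$ is a multiset of $m\ge1$ subsets of $V$.
We write $\mathcal{H}_{\D,\K}$ for the set of hypergraphs with degree sequence $\D$ and edge dimensions $\K$.
The pair $(\D,\K)$ is \emph{configurable} if this set is nonempty.
Throughout, $N=n+m$ and $\x^{\D}=\prod_v x_v^{d_v}$.
All edges have dimension at most a fixed $K\geq 1$, and $C$ denotes a constant that depends only on $K$ and may change from line to line.

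\begin{dfn}[Vertex-Labeled Models]
The \emph{vertex-labeled configuration model} $\eta_{\D,\K}$ is the uniform distribution on $\mathcal{H}_{\D,\K}$.
For $\x\in(0,\infty)^n$, the \emph{soft model} $\nu_{\x,\K}$ gives each hypergraph $H$ with dimensions $\K$ a probability proportional to $\x^{\deg(H)}$.
\end{dfn}

Conditioning a soft model on its degrees recovers $\eta_{\D,\K}$.
The soft models and their limits are the maximum-entropy distributions with prescribed expected degrees.
Every configurable degree sequence is the mean of one of them.

\begin{thm}\label{thm:main}
There is a randomized algorithm which, given a configurable pair $(\D,\K)$ and $\epsilon\in(0,1)$, halts almost surely and returns a hypergraph $H\in\mathcal{H}_{\D,\K}$ and a number $\widehat{Z}$, with the following guarantees.
\begin{enumerate}
\item For every input, the law of $H$ is within total variation distance $\epsilon$ of $\eta_{\D,\K}$.
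With probability at least $3/4$, $\widehat{Z}$ is within a factor $1\pm\epsilon$ of $|\mathcal{H}_{\D,\K}|$.
\item For every $\K$ and every $\x$, if $\D$ is the degree sequence of a sample from $\nu_{\x,\K}$, then the expected running time is at most $(N/\epsilon)^{C}$.
\end{enumerate}
\end{thm}

The algorithm is not given $\x$.
Since the bound is uniform in $\x$, it also holds for all mixtures and limits of soft models.
We prove the theorem in Section~\ref{sec:sampling}.

The algorithm decides, one node at a time, which edges contain that node.
Edges with different histories become distinguishable, so we need a larger family of counting problems.

\begin{dfn}[Instance]
An \emph{instance} consists of a partition of $V$ into $q$ \emph{types}, together with a list of \emph{classes}.
Class $j$ has a count $m_j\ge1$ and a nonempty family $\cE_j$ of subsets of $V$ of size at most $K$.
Each family is invariant under all permutations of $V$ that preserve the type of every node.
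We put $m=\sum_j m_j$.

A \emph{cell} is a pair $c=(j,e)$ with $e\in\cE_j$, and it \emph{contains} the nodes of $e$.
A \emph{configuration} $z$ assigns a nonnegative integer $z_c$ to each cell, with total $m_j$ in class $j$.
The degree of $v$ in $z$ is $\sum_{c\ni v}z_c$.
We write $Z(\D)$ for the number of configurations with degree sequence $\D$.
\end{dfn}

With one type, and one class for each edge dimension, $Z(\D)=|\mathcal{H}_{\D,\K}|$.

\subsection*{Latent Weights}
The total number of configurations is $T=\prod_j\binom{m_j+|\cE_j|-1}{m_j}$.
We generate a uniform one as follows.
Independently for each class, choose a probability vector $\pi_j$ on $\cE_j$ uniformly from the simplex.
Write $\pi=(\pi_j)_j$, and $\pi(c)=\pi_j(e)$ for $c=(j,e)$.
Number the edges $1,\ldots,m$, and let $j(i)$ be the class of edge $i$.
Given $\pi$, draw $X_i$ from $\pi_{j(i)}$, independently for each $i$.
We regard $X_i$ both as a set and as a cell, and we let $z_c=|\{i:X_i=c\}|$.

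The Dirichlet integral shows that each configuration has probability $1/T$.
It also shows that, given $X$, the vectors $\pi_j$ are distributed as the classwise normalizations of
\begin{equation}\label{eq:gamma}
\text{independent variables }\gamma_c\sim\mathrm{Gamma}(z_c+1,1).
\end{equation}
If $D$ is the degree sequence of $z$, then $Z(\D)=T\,\PP(D=\D)$.

Given $\pi$, the edges are independent.
We estimate $\PP(D=\D\mid\pi)$ by paying the relative entropy needed to move the mean of $D$ to $\D$, and then treating the degrees as independent Poisson variables.

\begin{dfn}[Log-Concave Estimate]\label{def:estimate}
Let $\beta(t)=t^te^{-t}/t!$, with $\beta(0)=1$.
Define
\begin{equation}\label{eq:rate}
I_\pi(\D)=\min\Big\{\sum_{i=1}^m\KL(Q_i\,\|\,\pi_{j(i)}) \;:\; \sum_{i=1}^m \sum_{e\ni v}Q_i(e)=d_v\text{ for all }v\in V\Big\},
\end{equation}
where $Q_i$ ranges over probability vectors on $\cE_{j(i)}$, and $\min\emptyset=\infty$.
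Put
\[
\Zt(\D)=T\prod_{v\in V}\beta(d_v)\cdot\E\,e^{-I_\pi(\D)}.
\]
We set $Z(\D)=\Zt(\D)=0$ if $\D$ has a negative entry.
\end{dfn}

Relative entropy is jointly convex, so $e^{-I_\pi(\D)}$ is log-concave in $\pi$.
This will allow us to compute $\Zt$.

\section{Two Bounds on the Number of Hypergraphs}\label{sec:bounds}

\subsection{A Lower Bound on Average}

\begin{thm}\label{thm:lower}
For every instance and every $\x\in(0,\infty)^n$,
\[
\sum_{\D}\x^{\D}\Zt(\D)\le\sum_{\D}\x^{\D}Z(\D).
\]
\end{thm}

\begin{proof}
Fix $\pi$ with positive entries.
Let $\pi'_j(e)$ be proportional to $\pi_j(e)\prod_{v\in e}x_v$, and let $\Xi=\E[\x^D\mid\pi]$.
Substitution gives
\begin{equation}\label{eq:tilt}
\x^{\D}e^{-I_\pi(\D)}=\Xi\, e^{-I_{\pi'}(\D)}
\qquad\text{and}\qquad
\x^{\D}\,\PP(D=\D\mid\pi)=\Xi\,\PP(D=\D\mid\pi').
\end{equation}
It therefore suffices to show that $\sum_{\D}\prod_v\beta(d_v)\,e^{-I_\pi(\D)}\le1$ for every positive $\pi$.

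For $W\subseteq V$, let $I^W(\D_W)$ be the minimum in \eqref{eq:rate} when constraints are imposed only at the nodes of $W$.
We claim that for $v\notin W$,
\begin{equation}\label{eq:onestep}
\sum_{t\ge0}\beta(t)\,e^{-I^{W\cup\{v\}}(\D_W,t)}\le e^{-I^W(\D_W)}.
\end{equation}
Since $I^\emptyset=0$, applying this $n$ times proves the theorem.

We may assume that $I^W(\D_W)$ is finite.
Let $(Q_i^*)$ attain it, and put $\Lambda=\sum_i\sum_{e\ni v}Q_i^*(e)$.
Let $(Q_i)$ satisfy the constraints on $W$ and give $v$ mean degree $t$.
The constraint set is closed and convex, so the Pythagorean inequality for relative entropy \cite{Csiszar} gives
\[
\sum_i\KL(Q_i\,\|\,\pi_{j(i)})-I^W(\D_W)\ge\sum_i\KL(Q_i\,\|\,Q_i^*)
=\sum_{i,e}\Big(Q_i(e)\log\frac{Q_i(e)}{Q_i^*(e)}-Q_i(e)+Q_i^*(e)\Big).
\]
Each summand on the right is nonnegative.
We discard those with $v\notin e$ and apply the log-sum inequality to the others, obtaining the lower bound $t\log(t/\Lambda)-t+\Lambda$.
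The term $t$ on the left of \eqref{eq:onestep} is thus at most $e^{-I^W(\D_W)}e^{-\Lambda}\Lambda^t/t!$.
This includes the case $\Lambda=0$, in which only $t=0$ is feasible.
Summing over $t$ proves the claim.
\end{proof}

\subsection{Switching Estimates}\label{sec:switch}

The upper bound will use the fact that, in an edge containing $v$, a node of larger degree could usually have taken the place of $v$.
We make this precise in three lemmas.

Fix $\D$ with $Z(\D)>0$, and let $z$ be uniform among the configurations with degree sequence $\D$.
Fix a node $v$ with $d_v\ge1$.
Let $U$ be a set of $h\ge100K$ other nodes of the same type, each of degree at least $d_v$.

A \emph{group} is a pair $g=(j,S_g)$ with $v\notin S_g$ and $S_g\cup\{v\}\in\cE_j$.
We write $gv$ for the cell $(j,S_g\cup\{v\})$, and call $g$ \emph{occupied} if $z_{gv}\ge1$.
For $u\in U\setminus S_g$ we define $gu$ in the same way.
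By invariance, $gu$ is a cell, and every cell that contains $u$ but not $v$ equals $gu$ for exactly one $g$.
For $u\in U$, let
\[
\cS_u=\{g: u\notin S_g,\ z_{gu}\ge1\},\qquad \sigma_u=|\cS_u|,\qquad
M_u=|\{g:u\notin S_g,\ z_{gu}+z_{gv}\ge1\}|.
\]
Since $d_u\ge d_v$,
\begin{equation}\label{eq:half}
\sum_{g:\,u\notin S_g}z_{gu}\ge\sum_{g:\,u\notin S_g}z_{gv}.
\end{equation}
In particular, $\sigma_u\ge1$ whenever $M_u\ge1$.

\begin{lm}\label{lm:pair}
Fix $u\in U$.
Condition on the counts of all cells containing both or neither of $u$ and $v$, and on the sums $c_g=z_{gu}+z_{gv}$ for all $g$ with $u\notin S_g$.
Let $J$ be a set of such groups, and let $\alpha,\alpha'\in\prod_{g\in J}\{0,\ldots,c_g\}$ have coordinate sums satisfying
\[
|\alpha|\le|\alpha'|\le\sum_{g\in J}c_g-|\alpha|.
\]
Then $(z_{gu})_{g\in J}$ is at least as likely to equal $\alpha'$ as to equal $\alpha$.
Moreover, $\E[M_u/\sigma_u]\le12$, where $0/0=0$.
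\end{lm}

\begin{proof}
Conditionally, $(z_{gu})_g$ is uniform on the integer vectors with $0\le z_{gu}\le c_g$ and a fixed sum $A$.
By \eqref{eq:half}, $\Delta=A-\frac12\sum_gc_g\ge0$.
The probability of $\alpha$ is proportional to the coefficient of $s^{A-|\alpha|}$ in $\prod_{g\notin J}(1+s+\cdots+s^{c_g})$.
This coefficient sequence is symmetric and unimodal.
The distance from the index $A-|\alpha|$ to its center is $\big|\Delta+\frac12\sum_{g\in J}c_g-|\alpha|\big|$.
By hypothesis, this distance does not increase when $\alpha$ is replaced by $\alpha'$, which proves the first claim.

The conditioning determines $M=M_u$.
If all groups in $J$ have $c_g\ge1$, then every vector in $\{0,1\}^J$ is at least as likely as zero.
Hence $(z_{gu})_{g\in J}$ vanishes with probability at most $2^{-|J|}$.
A union bound gives
\[
\PP(\sigma_u\le M/10)\le(10e)^{M/10}\,2^{-9M/10}\le(3/4)^M.
\]
The conditional mean of $M/\sigma_u$ is therefore at most $10+M(3/4)^M\le12$.
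\end{proof}

The next lemma says that a cell at $v$ with high multiplicity is usually accompanied by many similar edges at $U$.

\begin{lm}\label{lm:heavy}
Fix a group $g$, and let $b=z_{gv}$ and $y=\sum_{u\in U\setminus S_g}z_{gu}$.
Then
\[
\E\Big[b\,\Big(\frac{hb}{y+1}\Big)^2\,\I(b\ge3)\Big]\le C\,\E[b].
\]
\end{lm}

\begin{proof}
Let $h'=|U\setminus S_g|\ge0.99h$ and $a_u=z_{gu}$.
Call $(b,(a_u)_{u\in U\setminus S_g})$ the \emph{profile}.
If $a_u<b$, then transferring one unit from $b$ to $a_u$ does not decrease the probability of the profile.
This is Lemma~\ref{lm:pair} with $J=\{g\}$, whose conditioning fixes the other entries of the profile.

Profiles with $y>h'b/12$ contribute at most $C\,\E[b]$.
Consider a profile with $b\ge3$ and $y\le h'b/12$.
At least $h'/2$ of its entries satisfy $a_u\le2y/h'\le b/6$.
A \emph{move} chooses an ordered pair of these entries, raises each to an integer in $(b/6,b/3]$, and lowers $b$ by the total increase.
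That interval contains at least $b/8$ integers, so there are at least $(hb)^2/C$ moves.
The new profile $(b',a')$ has $b/3\le b'\le b$.
It is reached by transfers of the above kind, so it is at least as likely as the old one.
The remaining contribution is thus at most
\[
C\sum_{(b',a')}\PP(b',a')\,b'\sum_{\text{moves into }(b',a')}\frac1{(y+1)^2},
\]
where $y$ refers to the profile before the move.
We show that the inner sum is bounded.

A move into $(b',a')$ is determined by the two raised positions and their old values, which are at most $b'/2$.
Let $s$ be the number of entries of $a'$ that exceed $b'/6$.
The raised positions are among these.
If $s\ge3$, there are at most $s^2(2b')^2$ moves, and each has $y\ge(s-2)b'/6\ge sb'/18$.
If $s=2$, the positions are determined up to order.
Let $y_0$ be the sum of the other entries.
The two old values have sum at most $4y/h'\le y/2$, and hence at most $y_0$.
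There are then at most $2(y_0+1)^2$ moves, and each has $y\ge y_0$.
In both cases the inner sum is at most an absolute constant.
\end{proof}

Finally, we control the event that most nodes of $U$ use one group only.
Let
\[
\tau=\min_g\,|\{u\in U:\cS_u\neq\{g\}\}|.
\]
When $\tau<h/4$, the minimizing group $g^*$ is unique.
In that case, let $U^*=\{u\in U:\cS_u=\{g^*\}\}$, and let $\ell$ be the number of occupied groups other than $g^*$.

\begin{lm}\label{lm:common}
For $0\le s<h/4$, we have $\E[\ell\,\I(\tau\le s)]\le2(s+K)/h$.
\end{lm}

\begin{proof}
Take a configuration with $\tau\le s$.
Choose an occupied group $g\ne g^*$ and a node $u\in U^*\setminus S_g$.
There are at least $\ell h/2$ choices.
Subtract one from the cells $gv$ and $g^*u$, and add one to $gu$ and $g^*v$.
This preserves the degrees and the class totals.

We count the ways to undo this operation.
The nodes of $U^*\setminus(S_g\cup\{u\})$ lie in none of the four cells.
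Hence at most $s+K<h/2$ nodes $u'\in U$ have $\cS_{u'}\ne\{g^*\}$ afterward, so the new configuration determines $g^*$.
The node $u$ is one of these exceptions, since now $g\in\cS_u\subseteq\{g,g^*\}$.
The same relation determines $g$ from $u$.
Each configuration thus arises at most $s+K$ times, and double counting finishes the proof.
\end{proof}

\subsection{An Upper Bound for Every Degree Sequence}

We first compare a sum of independent Bernoulli variables with a Poisson variable.
The loss in this comparison is small unless the successful trials were predictable.

\begin{lm}\label{lm:bernoulli}
Let $P$ be the law of independent Bernoulli variables $B_1,\ldots,B_m$ with means $p_i$.
Let $\mu$ be any law on $\{0,1\}^m$ under which $\sum_iB_i=t\ge1$ always.
Then
\[
\KL(\mu\,\|\,P)\ge-\log\beta(t)-\frac1t\,\E_\mu\sum_iB_i\log\frac1{1-p_i}.
\]
\end{lm}

\begin{proof}
Let $S=\sum_iB_i$, $\lambda=\sum_ip_i$, and $w=\I(S=t)\sum_iB_i(1-p_i)$.
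We claim that $\E_Pw\le t\beta(t)$.
We have
\[
\E_Pw=\sum_ip_i(1-p_i)\,P(S-B_i=t-1)=\E_P\big[(S-\lambda)\,\I(S\ge t)\big].
\]
Hoeffding \cite{Hoeffding} showed that, for fixed $\lambda$, the expectation of any function of $S$ has a maximizer at which all $p_i$ lie in $\{0,a,1\}$ for a single $a\in(0,1)$.
Suppose that $r-1$ of the $p_i$ equal $a$ and $t-s$ of them equal $1$.
The expectation is zero unless $1\le s<r$, and in that case it equals
\[
s\binom{r-1}{s}a^s(1-a)^{r-s}\le s\beta(s)\,\frac{(r-s)\beta(r-s)}{r\beta(r)}.
\]
Here we maximized over $a$, at $a=s/r$.
The sequence $r\beta(r)$ is increasing, since consecutive terms have ratio $(1+1/r)^{r+1}/e>1$.
As $s\le t$, the claim follows.

The variational formula for relative entropy gives $\KL(\mu\,\|\,P)\ge\E_\mu\log(w/t)-\log\E_P(w/t)$.
When $S=t$, concavity gives $\log(w/t)\ge t^{-1}\sum_iB_i\log(1-p_i)$.
Together with the claim, these prove the lemma.
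\end{proof}

For the rest of this section, number the nodes so that $d_1\ge\cdots\ge d_n$.
Let $\PP_\D$ be the law of $(\pi,X)$ conditioned on $D=\D$, and let $\E$ denote expectation under $\PP_\D$.
Under this law $z$ is uniform among the configurations with degree sequence $\D$, and \eqref{eq:gamma} still holds.
Let $Q$ be the conditional law of $X$ given $\pi$, and let $Q_i$ be its marginals.
Define
\[
p_{iv}=\PP_\D\big(v\in X_i\;\big|\;\pi,\ X_i\cap\{v+1,\ldots,n\}\big),
\qquad
L_v=\frac1{d_v}\,\E\sum_{i:\,v\in X_i}\log\frac1{1-p_{iv}}.
\]

\begin{lm}\label{lm:predict}
Suppose that $d_v\ge1$, and that the set $U$ of nodes $u<v$ with the same type as $v$ has size $h\ge100K$.
Then
\[
L_v\le C\Big(\frac1h+\frac{\log N}{h^2}\Big).
\]
\end{lm}

\begin{proof}
\emph{Step 1: explicit lower estimates for the odds.}
Given $X$, choose $\iota$ uniformly from the $d_v$ edges that contain $v$, and write $X_\iota=Gv$.
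Then $L_v=-\E\log(1-p_{\iota v})$.
Let
\[
R=\sum_{u\in U\setminus S_G}\frac{Q_\iota(Gu)}{Q_\iota(Gv)}.
\]
A cell $gu$ omits $v$ and agrees with $gv$ on $\{v+1,\ldots,n\}$.
Each cell has the form $gu$ for at most $K$ pairs $(g,u)$.
Therefore
\begin{equation}\label{eq:odds}
\frac{1-p_{\iota v}}{p_{\iota v}}\ge\frac1K\,\E\big[R\;\big|\;\pi,\ \iota,\ X_\iota\cap\{v+1,\ldots,n\}\big].
\end{equation}
Let $b=z_{Gv}$ and $y=\sum_{u\in U\setminus S_G}z_{Gu}$.
Define
\[
\Theta_1=\frac yb,\qquad
\Theta_2=\frac1{d_v}\sum_{u\in U\setminus S_G}\ \sum_{f\in\cS_u}\xi(u,f),\qquad
\xi(u,f)=z_{fu}\,\frac{\pi(Gu)\,\pi(fv)}{\pi(Gv)\,\pi(fu)}.
\]
We check that both $\Theta_1$ and $\Theta_2$ have conditional mean at most $R$ given $(\pi,\iota,X_\iota)$.
Given $\pi$, $\iota=i$, and $X_i=gv$, the law of $X$ is $Q(\,\cdot\mid X_i=gv)$.
Edges in one class are exchangeable, so
\[
\E_Q\Big[\frac{z_{gu}}{z_{gv}}\,\I(X_i=gv)\Big]=\frac{\E_Q[z_{gu}\,\I(z_{gv}\ge1)]}{m_{j(i)}}\le Q_i(gu).
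\]
This handles $\Theta_1$.
For $\Theta_2$, suppose that $X_i=gv$ and $X_{i'}=fu$, and exchange $u$ and $v$ between these two edges.
The result $X'$ has degree sequence $\D$, and $Q(X')/Q(X)=\xi(u,f)/z_{fu}$.
Each $X'$ with $X'_i=gu$ arises from at most $d_v$ pairs $(X,i')$, because $v\in X'_{i'}$.
Hence $\E_Q[\I(X_i=gv)\sum_f\xi(u,f)]\le d_v\,Q_i(gu)$, as required.

The function $\phi(s)=\log(1+2K/s)$ is convex and decreasing.
By \eqref{eq:odds} and Jensen's inequality,
\begin{equation}\label{eq:proxy}
L_v\le\E\,\phi(\Theta_1+\Theta_2)\le\E\min\{\phi(\Theta_1),\phi(\Theta_2)\}.
\end{equation}

\emph{Step 2: averaging over $\pi$.}
Condition on $X$ and $\iota$, write $G=g$, and let $\Phi_g$ be the conditional mean of $\phi(\Theta_2)$.
The class normalizations cancel in $\xi$, so we may replace $\pi$ by the variables $\gamma$ of \eqref{eq:gamma}.
If $f=g$, then $\xi(u,f)=z_{gu}\ge1$.
Otherwise its four cells are distinct, and
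\[
\xi(u,f)^{-1/2}=\gamma_{gu}^{-1/2}\,\gamma_{fv}^{-1/2}\,\gamma_{gv}^{1/2}\,(\gamma_{fu}/z_{fu})^{1/2}.
\]
We use two facts.
First, $\E\gamma_c^{-3/4}$ is bounded uniformly in $z_c\ge0$.
Second, each positive moment of $\gamma_c/z_c$ is bounded uniformly in $z_c\ge1$.
In particular, $\xi(u,f)^{-1/2}$ has conditional mean at most $C\sqrt b$.
Since $g$ is occupied, \eqref{eq:half} gives $\cS_u\ne\emptyset$ for every $u\in U\setminus S_g$.
Keeping one term of $\Theta_2$, and using $\phi(s)\le2\log(1+\sqrt{2K/s})$ and concavity, we obtain
\begin{equation}\label{eq:crude}
\Phi_g\le2\log\big(1+C\sqrt{d_vb}\,\big).
\end{equation}

For $b\le2$ we need a finer bound.
Let $W_g$ count the quadruples $(u,f,u',f')$ in which $u\ne u'$ lie in $U\setminus S_g$, $f\in\cS_u$, $f'\in\cS_{u'}$, and either $f\ne f'$ or $f=f'=g$.
For such a quadruple put $\zeta=\xi(u,f)\xi(u',f')$.
The factors of $\zeta^{-1/2}$ with exponent $-1/2$ belong to distinct cells, so their product has bounded $L^{3/2}$ norm.
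The product of the other factors has bounded $L^3$ norm.
By H\"older's inequality, $\zeta^{-1/2}$ has bounded conditional mean.
Now $(d_v\Theta_2)^2\ge\sum\zeta$, and convexity gives $(\sum\zeta)^{-1/2}\le W_g^{-3/2}\sum\zeta^{-1/2}$.
Since $\phi(s)\le2K/s$,
\begin{equation}\label{eq:fine}
\Phi_g\le C\,d_v\,W_g^{-1/2}\qquad\text{when }b\le2\text{ and }W_g>0.
\end{equation}

\emph{Step 3: the event $b\ge3$.}
Given $z$, we have $G=g$ with probability $z_{gv}/d_v$.
Summing Lemma~\ref{lm:heavy} over $g$ and dividing by $d_v$ gives
\[
\E\Big[\Big(\frac b{y+1}\Big)^2\I(b\ge3)\Big]\le\frac C{h^2}.
\]
When $y\ge1$ we have $\phi(\Theta_1)\le4Kb/(y+1)$.
By Cauchy--Schwarz, this case contributes at most $C/h$ to \eqref{eq:proxy}.
The event $\{b\ge3,\ y=0\}$ has probability at most $C/h^2$.
By \eqref{eq:crude}, it contributes at most $C(\log N)/h^2$.

\emph{Step 4: the event $b\le2$.}
This event contributes at most $(2/d_v)\,\E\sum_g\Phi_g$ to \eqref{eq:proxy}.
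Here and below, $g$ ranges over the groups with $z_{gv}\in\{1,2\}$.

Suppose first that $\tau\ge h/4$.
Call an ordered pair of distinct nodes of $U\setminus S_g$ \emph{good} unless $\cS_u$ and $\cS_{u'}$ are the same singleton.
Each node of $U\setminus S_g$ has at least $h/4-K$ good partners, so there are at least $h^2/6$ good pairs.
A good pair supplies at least $\sigma_u\sigma_{u'}/2$ quadruples.
By convexity and the arithmetic--geometric mean inequality,
\[
W_g^{-1/2}\le\frac C{h^3}\sum_{(u,u')\text{ good}}(\sigma_u\sigma_{u'})^{-1/2}\le\frac C{h^2}\sum_{u\in U\setminus S_g}\frac1{\sigma_u}.
\]
Hence $\sum_gW_g^{-1/2}\le Ch^{-2}\sum_{u\in U}M_u/\sigma_u$.
By \eqref{eq:fine} and Lemma~\ref{lm:pair}, this case contributes at most $C/h$.

Now suppose that $\tau<h/4$.
If $g=g^*$, then $W_g\ge|U^*|(|U^*|-1)$, so this one group contributes at most $C/h$.
Let $g\ne g^*$.
Every $u\in U^*\setminus S_g$ forms a quadruple with every $u'\in U\setminus(U^*\cup S_g)$.
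If $\tau>2K$, this gives $W_g\ge h\tau/4$, and we use \eqref{eq:fine}.
If $\tau\le2K$, we use the bound $\Phi_g\le Cd_v$ from \eqref{eq:crude}.
We split the range of $\tau$ dyadically and apply Lemma~\ref{lm:common}.
The groups $g\ne g^*$ then contribute at most
\[
C\,\E\big[\ell\,\I(\tau\le2K)\big]+C\,\E\Big[\frac{\ell\,\I(2K<\tau<h/4)}{\sqrt{h\tau}}\Big]
\le\frac Ch+C\sum_{1\le 2^r\le h}\frac{2^r}{h\sqrt{h2^r}}\le\frac Ch.
\]
Steps 3 and 4 together prove the lemma.
\end{proof}

\begin{thm}\label{thm:upper}
For every instance with $q$ types and every $\D$,
\[
Z(\D)\le N^{Cq}\,\Zt(\D).
\]
\end{thm}

\begin{proof}
We may assume that $Z(\D)>0$.
Let $\rho$ and $\rho_\D$ be the laws of $\pi$ under $\PP$ and $\PP_\D$.
The chain rule gives
\[
\log\frac T{Z(\D)}=\KL(\PP_\D\,\|\,\PP)
=\KL(\rho_\D\,\|\,\rho)+\E\sum_i\KL(Q_i\,\|\,\pi_{j(i)})+\E\,\KL\Big(Q\,\Big\|\,\bigotimes_iQ_i\Big).
\]
The marginals $Q_i$ are feasible in \eqref{eq:rate}.
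By the variational formula for relative entropy, the first two terms therefore sum to at least $-\log\int e^{-I_\pi(\D)}\,d\rho$.

We expand the third term by revealing the vectors $(\I(v\in X_i))_{i\le m}$ for $v=n,n-1,\ldots,1$.
Under $\bigotimes_iQ_i$, given the vectors already revealed, the entries for $v$ are independent with means $p_{iv}$.
Under $Q$ they sum to $d_v$.
If $v$ satisfies the hypotheses of Lemma~\ref{lm:predict}, then by Lemma~\ref{lm:bernoulli} it contributes at least $-\log\beta(d_v)-L_v$.
Every other node contributes at least zero.
This equals $-\log\beta(d_v)$ when $d_v=0$.
The remaining nodes number at most $100K$ in each type, and each has $-\log\beta(d_v)\le\log(e\sqrt m)$ by Stirling's bound.
Within one type, each value of $h$ occurs at most once.
We conclude that
\[
\log\frac{Z(\D)}{\Zt(\D)}\le100Kq\log(e\sqrt m)+Cq\sum_{h=1}^n\Big(\frac1h+\frac{\log N}{h^2}\Big)\le Cq\log N. \qedhere
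\]
\end{proof}

\section{Sampling}\label{sec:sampling}

We first record that $\Zt$ can be computed.
The argument is the one used for tables in \cite{Barvinok,BLSY}.

\begin{lm}\label{lm:compute}
One can decide whether $\Zt(\D)=0$ in time $N^C$.
If it is nonzero, then $|\log\Zt(\D)|\le N^C$, and a randomized algorithm computes it within a factor of $2$, with probability $1-\delta$, in time $N^C\log(2/\delta)$.
\end{lm}

\begin{proof}
The number $\omega$ of cells is at most $m(n+1)^K$.
We have $\Zt(\D)>0$ exactly when the linear constraints in \eqref{eq:rate} are feasible.
Assume that they are, and let $F(\pi)=e^{-I_\pi(\D)}$.
If $\pi'\ge\lambda\pi$ entrywise, then $F(\pi')\ge\lambda^mF(\pi)$.

Shrink the product of simplices toward its center by the factor $\lambda=1-1/(10(m+\omega))$.
By a change of variables, the smaller body carries at least a fraction $\lambda^{m+\omega}\ge0.9$ of the integral of $F$.
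On this body every entry of $\pi$ is at least $\delta_0=(1-\lambda)/\omega$.
Hence $\delta_0^m\le F\le1$ there, and $\log F$ is $(m/\delta_0)$-Lipschitz in the maximum norm.
Together with $1\le T\le\omega^m$ and $e^{-t}\le\beta(t)\le1$, this bounds $|\log\Zt|$.

We can evaluate $F$ to any required precision by convex programming.
Applegate and Kannan \cite{AK} integrate a log-concave function over a convex body of this kind, to fixed relative error, in time polynomial in the dimension and in the Lipschitz constant of its logarithm.
Taking the median of repeated runs reduces the failure probability to $\delta$.
\end{proof}

We now arrange the configurations of an instance as the leaves of a tree.
We call the vertices of this tree \emph{states}, to distinguish them from the nodes of the hypergraph.

\begin{dfn}[Splitting Tree]
Each state carries an instance and an offset in $\mathbb{Z}_{\ge0}^n$.
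The root carries the given instance and offset zero.
A state is a leaf if all its families equal $\{\emptyset\}$.
Otherwise, let $v$ be the largest node that appears in a cell, and let $j$ be the first class in which it appears.
Put
\[
\cE^1=\{e\setminus\{v\}:v\in e\in\cE_j\},\qquad\cE^0=\{e\in\cE_j:v\notin e\}.
\]
The state has one child for each $s\in\{0,\ldots,m_j\}$, or only for $s=m_j$ if $\cE^0$ is empty.
In that child, class $j$ is replaced by a class with family $\cE^1$ and count $s$, and a class with family $\cE^0$ and count $m_j-s$.
Classes of count zero are dropped, and $s$ is added to coordinate $v$ of the offset.
\end{dfn}

The tree uses a fixed numbering of the nodes and does not depend on $\D$.
It has depth at most $nm$, and its leaves correspond bijectively to the configurations of the root.
At any state, we let $v$ form a type of its own, and we let the nodes above $v$ form another.
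Thus, if the root has $q$ types, every state is an instance with at most $q+2$ types.

For a state $a$, let $Z_a(\D)$ and $\Zt_a(\D)$ be the values of $Z$ and $\Zt$ for its instance, evaluated at $\D$ minus its offset.
Call a leaf \emph{valid} if its configuration has degree sequence $\D$.
Then $Z_a(\D)$ counts the valid leaves below $a$, and $\Zt_a(\D)=Z_a(\D)$ at every leaf.
By Theorem~\ref{thm:upper}, there is $\kappa=N^{Cq}$ such that
\begin{equation}\label{eq:kappa}
Z_a(\D)\le\kappa\,\Zt_a(\D)\qquad\text{for all }a\text{ and }\D.
\end{equation}
The running time will be governed by the \emph{volume} $\mathcal{V}(\D)=\sum_a\Zt_a(\D)$.

\begin{lm}\label{lm:volume}
If $\D$ is drawn with probability proportional to $\x^\D Z(\D)$, then $\E[\mathcal{V}(\D)/Z(\D)]\le nm+1$.
\end{lm}

\begin{proof}
We apply Theorem~\ref{thm:lower} at each state.
Since a leaf has at most $nm+1$ ancestors, itself included,
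\[
\sum_\D\x^\D\mathcal{V}(\D)\le\sum_\D\x^\D\sum_aZ_a(\D)\le(nm+1)\sum_\D\x^\D Z(\D). \qedhere
\]
\end{proof}

Algorithm~\ref{alg:walk} is a random walk on the splitting tree, stopped at a leaf.
It uses weights $w_a$, which are estimates of $\Zt_a(\D)$ from Lemma~\ref{lm:compute}.
Each weight is computed when first needed and is then stored.
Zero weights and weights at leaves are exact.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Stopped walk on the splitting tree}\label{alg:walk}
\KwIn{An instance, a sequence $\D$ with $Z(\D)>0$, and $\epsilon\in(0,1)$.}
\textbf{Initialization:} $\theta\gets2\kappa nm/\epsilon^2$, $a\gets$ root\;
Join each nonroot state $a'$ to its parent with conductance $w_{a'}$\;
Join each valid leaf to an additional sink with conductance $1/\theta$\;
\While{$a$ is not the sink}{
  move $a$ to a neighbor, chosen with probability proportional to conductance\;
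}
\KwOut{The configuration at the last leaf visited.}
\end{algorithm}

The network is explored only as far as the walk goes.
The point of the next lemma is that overestimates in the weights can slow the walk but cannot bias it beyond the stated tolerance.

\begin{lm}\label{lm:walk}
Suppose that every $w_a$ is within a factor of $2$ of $\Zt_a(\D)$, and write $Z=Z(\D)$.
\begin{enumerate}
\item The output is within total variation distance $\epsilon/2$ of uniform.
\item The expected number of steps is at most $10\theta\,\mathcal{V}(\D)/Z$.
\item The number of visits to the root is geometric.
Its mean lies between $c_0\theta/Z$ and $(1+\epsilon^2)c_0\theta/Z$, where $c_0$ is the total conductance at the root.
\end{enumerate}
\end{lm}

\begin{proof}
We use the standard correspondence between random walks and electrical networks \cite[Chapter~2]{LP}.
Let $\mathcal{R}$ be the effective resistance between the root and the sink.
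Consider the unit flow that sends $1/Z$ through each valid leaf.
By Thomson's principle and \eqref{eq:kappa},
\[
\mathcal{R}\le\frac\theta Z+\sum_{a\ne\mathrm{root},\ Z_a>0}\frac{Z_a^2}{Z^2w_a}\le\frac{\theta+2\kappa nm}Z=(1+\epsilon^2)\frac\theta Z.
\]
The probability $i_a$ of returning the leaf $a$ equals the unit current from $a$ to the sink.
The energy of the unit current is $\mathcal{R}$, so
\[
\mathcal{R}\ge\theta\sum_ai_a^2\ge\theta/Z.
\]
It follows that the $\chi^2$-divergence $Z\sum_ai_a^2-1$ is at most $\epsilon^2$, which proves (1).

The expected number of visits to a state is its total conductance times its voltage.
The voltage is $\mathcal{R}$ at the root and at most $\mathcal{R}$ elsewhere.
This and the Markov property prove (3).
The total conductances of all states sum to at most $2\sum_aw_a+Z/\theta\le5\mathcal{V}(\D)$, which proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
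Take the instance with one type and one class for each edge dimension.
We obtain $H$ from one run of Algorithm~\ref{alg:walk}, with $\epsilon/4$ in place of $\epsilon$.
We make $O(\epsilon^{-2})$ further runs with the same weights, and let $\widehat Z$ be $c_0\theta$ divided by the average number of visits to the root.
A geometric variable has standard deviation at most its mean.
If the weights are accurate, Lemma~\ref{lm:walk} and Chebyshev's inequality show that $H$ has total variation error at most $\epsilon/8$, and that $\widehat Z$ has the required accuracy with probability at least $7/8$.
Each step needs at most $m+2$ weights.
The expected running time is therefore at most $(N/\epsilon)^C\,\mathcal{V}(\D)/Z(\D)$.

It remains to allow for inaccurate weights.
We may regard all weights as drawn in advance.
We truncate each nonzero estimate to the range $\exp(\pm N^C)$ given by Lemma~\ref{lm:compute}.
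The tree has at most $\exp(N^C)$ states.
Whatever the estimates are, the resistance calculation above shows that the walk halts almost surely, after at most $\theta\exp(N^C)$ steps in expectation.
We take $\delta=\epsilon\exp(-N^{C'})$ in Lemma~\ref{lm:compute}, with $C'$ sufficiently large.
Each estimate still takes polynomial time.
The event that some estimate is inaccurate has probability at most $\epsilon/8$, and it adds only a polynomial amount to the expected running time.
This proves (1), and averaging over $\D$ with Lemma~\ref{lm:volume} proves (2).
\end{proof}

\subsection{Connections to Contingency Tables}

A $k$-way table of nonnegative integers with prescribed one-way margins is a vertex-labeled $k$-partite hypergraph.
In this case two of the margins need no perturbation.
Below, $N$ is the sum of the entries plus the total number of levels, and constants depend on $k$.

\begin{cor}\label{cor:tables}
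Fix $k\ge2$.
Theorem~\ref{thm:main} holds for $k$-way tables with prescribed one-way margins.
In part (2), the first two margins may be arbitrary.
The others are those of a random table with these two margins, drawn with probability proportional to $\x^\D$, for any $\x$.
\end{cor}

\begin{proof}
Take one class for each level of the first factor with a nonzero margin, and one type of node for each other factor.
Each family consists of the sets with exactly one node of each type.
Theorem~\ref{thm:upper} and Lemma~\ref{lm:walk} apply as before.
It suffices to prove Theorem~\ref{thm:lower} at every state with $\D_B$ held fixed, where $B$ is the set of levels of the second factor.

By \eqref{eq:tilt}, and by \eqref{eq:onestep} applied to the nodes outside $B$, this reduces to
\[
\prod_{v\in B}\beta(d_v)\,e^{-I^B(\D_B)}\le\PP(D_B=\D_B\mid\pi).
\]
In each class, either every cell meets $B$ exactly once or no cell meets it.
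The generating polynomial $f$ of $D_B$ given $\pi$ is thus a product of some number $r$ of nonnegative linear forms.
We may assume that $\sum_{v\in B}d_v=r$, since otherwise the left side is zero.
The van der Waerden inequality, in its capacity form \cite{Gurvits}, says that the coefficient of $\mathbf{y}^{\D_B}$ in such a product is at least
\[
\frac{r!}{r^r}\prod_{v\in B}\frac{d_v^{d_v}}{d_v!}\cdot\inf_{\mathbf{y}>0}\frac{f(\mathbf{y})}{\mathbf{y}^{\D_B}}.
\]
We have $r!/r^r\ge e^{-r}$, and Jensen's inequality shows that the infimum is at least $e^{-I^B(\D_B)}$.
\end{proof}

For $k=2$ nothing is perturbed, and we obtain $\Zt\le Z\le N^{C}\Zt$ for all margins.
Up to a factor of order at most $\sqrt N$, $\Zt$ is then Barvinok's integral.
That integral is therefore always correct within a polynomial factor, where \cite{BLSY} obtained $N^{O(\log N)}$ under conditions on the margins.
We also recover, by a different route, the polynomial-time sampling and approximate counting of two-way tables \cite{OpenAI,ChenLiu} for margins written in unary.

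\section{Discussion}\label{sec:discussion}

The vertex-labeled configuration model with bounded edge dimensions can be sampled with guaranteed accuracy on every input, and in polynomial expected time around every degree sequence.
Latent weights absorb the attraction between parallel edges into a log-concave integral.
Theorem~\ref{thm:upper} shows that this integral never misses more than a polynomial factor of the hypergraphs, which makes the sampler accurate.
Theorem~\ref{thm:lower} shows that it does not overcount on average, which makes the sampler fast.

Three questions remain.
The first is whether the perturbation can be removed.
It is not always small: the degree of a node that lies in only a few highly repeated edges can fluctuate by a constant factor in the soft model.
We conjecture that $\Zt_a(\D)\le N^CZ_a(\D)$ at every state of the splitting tree for $\mathcal{H}_{\D,\K}$.
By Lemma~\ref{lm:walk}, this inequality would make Algorithm~\ref{alg:walk} run in polynomial expected time on every input.
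The second question is whether the bound on edge dimensions can be removed, since our integral has one variable for each possible edge.
The third concerns practice.
Our exponents are large, and a comparable guarantee for the much simpler reshuffle chain of \cite{Chodrow} would be of direct use in data analysis.

\end{document}
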